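# Beyond the $T^{-2/3}$ Rate for Mean-Variance Actor-Critic in a Discounted MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many transitions are needed to find a stationary point of the mean-variance Lagrangian in a discounted Markov decision process (MDP) with a linear temporal difference (TD) critic. Sangadi, Prashanth and Jagannathan bound the expected squared gradient norm by $O(n^{-1/4})$ after $n$ actor iterations, which is $O(T^{-1/8})$ after $T$ transitions. Under their assumptions, we first obtain $\tilde O(T^{-2/3})$ by perturbing the action probabilities instead of the policy parameter. We then show that this rate, familiar from variance-reduced policy gradients, can be beaten on a single trajectory. With action set $\mathcal A$ and mixing rate $\rho$, we obtain
$$\tilde O\big(T^{-e(\zeta)}\big),\qquad e(\zeta)=\frac23+\frac{2}{3(\zeta+2)},\qquad \zeta=\frac{\log|\mathcal A|}{\log(1/\rho)} .$$
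The bound is independent of the number of states and needs no off-policy coverage assumption. A lower bound shows that $e(\zeta)$ is the best exponent that can be stated in terms of $\zeta$.

## 1 Introduction

Risk-sensitive reinforcement learning (RL) weighs the expected return against its variability. When variance is the risk measure, Lagrangian relaxation gives a non-convex objective $L(\theta)$ that involves the first two moments of the return. Prashanth and Ghavamzadeh (2016) proposed to estimate both moments with a TD critic, and the gradient with simultaneous perturbation stochastic approximation (SPSA).

Sangadi et al. (2024, Theorem 4.3) proved $\mathbb E\|\nabla L(\theta_R)\|^2=O(n^{-1/4})$ for a variant of this scheme, and asked whether the rate can be improved. Each of their $n$ iterations runs the critic twice on $n$ samples, so their rate is $O(T^{-1/8})$ in the number $T$ of transitions.

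**Main Contributions.** We prove three results, summarized in Table 1.

First, in the i.i.d. observation model of Sangadi et al., we give an SPSA actor with rate $\tilde O(n^{-2/3})$ that uses polylogarithmically many samples per iteration. Although $L$ may have only a Lipschitz gradient in $\theta$, the critic's limit is analytic in the action probabilities. Perturbations of constant size in those probabilities therefore give almost unbiased gradient estimates.

Second, and this is our main result, we obtain the rate $\tilde O(T^{-e(\zeta)})$ on a single trajectory. The exponent exceeds $2/3$ for every finite action set and every mixing rate. For two actions and $\rho=1/2$, it equals $8/9$. The output also satisfies a global optimality bound. This algorithm includes an exhaustive search, so the guarantee concerns samples and not running time.

Third, we prove a lower bound for all algorithms, including those that know the policy class and choose actions arbitrarily. It shows that $e(\zeta)$ cannot be increased at any $\zeta>0$.

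*Table 1: Bounds on the expected squared gradient norm after $T$ samples, up to logarithms and dimension factors.*

| Paper | Objective | Data | Rate |
|---|---|---|---|
| Sangadi et al. (2024) | Mean-variance | i.i.d. transitions | $T^{-1/8}$ |
| Akhavan et al. (2023) | Any, Lipschitz gradient | Noisy values | $T^{-1/3}$ |
| Xu et al. (2020) | Mean | Markovian | $T^{-1/2}$ |
| Shen et al. (2019), Paczolay et al. (2026) | Mean | Episodes | $T^{-2/3}$ |
| **Theorem 4.3** | Mean-variance | i.i.d. transitions | $T^{-2/3}$ |
| **Theorem 4.4** | Mean-variance | One trajectory | $T^{-2/3-2/(3(\zeta+2))}$ |

**Related Work.** We discuss the critic, the actor and lower bounds in turn.

**Critic.** The joint TD recursion comes from Tamar et al. (2016) and Prashanth and Ghavamzadeh (2016). Our off-policy critic uses the partial-history importance weights of Hu and Wager (2023), who found the corresponding trade-off between mixing and overlap for evaluating one policy. Evaluating a whole policy class from uniformly random actions goes back to Kearns et al. (1999).

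**Actor-Critic.** SPSA is due to Spall (1992). Higher-order differences in the parameter are studied by Polyak and Tsybakov (1990), Pachal et al. (2022) and Akhavan et al. (2023). Liu et al. (2026) reach the equivalent of $T^{-4/9}$ from noisy values when the Hessian is Lipschitz. These gains need additional smoothness in $\theta$, which we do not assume. For episodic mean-variance problems, Vijayan and Prashanth (2023) obtain $O(n^{-1/2})$ with growing batches. Our momentum rule adapts the extrapolated momentum of Cutkosky and Mehta (2020) and He (2024) to policy space.

**Lower bounds.** Arjevani et al. (2023) and Paczolay et al. (2026) show that $T^{-2/3}$ is optimal in certain oracle models. The latter note that their bound does not directly apply to interaction with an MDP. Our construction borrows the idea of a chain of hidden directions from Carmon et al. (2020), hidden resets from Hu and Wager (2023), and uninformative state labels from the literature on rich observations (Krishnamurthy et al., 2016).

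## 2 Problem formulation

The MDP has a finite state set $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, rewards $r(s,a)$, a discount factor $\gamma\in(0,1)$, and an unknown transition kernel. The policy class $\{\pi_\theta:\theta\in\mathbb R^d\}$ is known. Let $J(\theta)$ and $U(\theta)$ be the first and second moments of $\sum_{t\ge0}\gamma^tr(s_t,a_t)$ under $\pi_\theta$, started from a given state $s_0$. For a variance threshold $c$ and a fixed $\lambda\ge0$, the Lagrangian is
$$L(\theta)=-J(\theta)+\lambda\big(U(\theta)-J(\theta)^2-c\big).$$
Write $P_\pi$ for the state transition matrix of a policy $\pi$, and $\chi_\pi$ for its stationary distribution when it is unique. The subscript $\theta$ abbreviates $\pi_\theta$.

**Assumption 1.** There are $\kappa\ge1$ and $\rho\in(0,1)$ such that $\|P_\theta^t(s,\cdot)-\chi_\theta\|_{TV}\le\kappa\rho^t$ for all $\theta,s,t$.

We consider two observation models.

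- In the *i.i.d. model*, the learner names a policy $\pi$ with a unique stationary distribution. It receives an independent transition $o=(s,a,s')$ with $s\sim\chi_\pi$ and $a\sim\pi(\cdot|s)$, together with its reward.
- In the *trajectory model*, the learner chooses the actions along one trajectory. The initial distribution is arbitrary, and there are no resets.

Constants may depend on $\gamma,\lambda,c$, the feature dimension, and the bounds in Assumptions 1–4, all of which are known to the learner. In the trajectory model they may also depend on $A$. They are polynomial in $\kappa$ and $A$, and never depend on $|\mathcal S|$, $d$ or $T$. The notation $\tilde O$ hides such constants and powers of $\log(dT)$.

## 3 Mean-variance TD-critic

Let $\phi_v,\phi_u:\mathcal S\to\mathbb R^q$ be the features for the two moments. For a transition $o=(s,a,s')$ with reward $r$, put
$$\mathbf M(o)=\begin{pmatrix}\phi_v(s)(\phi_v(s)-\gamma\phi_v(s'))^\top&0\\-2\gamma r\,\phi_u(s)\phi_v(s')^\top&\phi_u(s)(\phi_u(s)-\gamma^2\phi_u(s'))^\top\end{pmatrix},\qquad \xi(o)=\begin{pmatrix}r\phi_v(s)\\r^2\phi_u(s)\end{pmatrix}.$$
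Let $\mathbf M(\pi)$ and $\xi(\pi)$ be their stationary means under $\pi$. The TD fixed point is $\bar w(\pi)=\mathbf M(\pi)^{-1}\xi(\pi)$. For $w=(v,u)$, define
$$\Psi(w)=-\phi_v(s_0)^\top v+\lambda\big(\phi_u(s_0)^\top u-(\phi_v(s_0)^\top v)^2-c\big),\qquad \mathcal L(\pi)=\Psi(\bar w(\pi)).$$

**Assumption 2.** Rewards and features are bounded. We fix $C_M\ge1$ with $\|\mathbf M(o)\|,\|\xi(o)\|\le C_M$.

**Assumption 3.** There is $\mu>0$ such that $w^\top\mathbf M(\pi_\theta)w\ge\mu\|w\|^2$ for all $\theta,w$.

Here $\mu$ is the eigenvalue that appears in the step size and the bounds of Sangadi et al. Note that $\mu\le C_M$.

**Basic algorithm.** To evaluate $\pi$, run $w_{t+1}=w_t+\beta(\xi(o_t)-\mathbf M(o_t)w_t)$ for $m$ steps from $w_0=0$, with $\beta=\mu/(4C_M^2)$. Do this twice independently, obtaining $(v,u)$ and $(v',u')$. Return
$$\hat L(\pi)=-\phi_v(s_0)^\top v+\lambda\big(\phi_u(s_0)^\top u-(\phi_v(s_0)^\top v)(\phi_v(s_0)^\top v')-c\big).\tag{1}$$

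**Bounds for the TD-critic.** Set $\tau=2\kappa/(1-\rho)$ and $r_0=\mu/(10C_M\tau)$. Let $\mathcal N_\theta$ be the set of complex arrays $\pi(a|s)$ with $\sum_a\pi(a|s)=1$ and $\sum_a|\pi(a|s)-\pi_\theta(a|s)|<r_0$ for every $s$. The three lemmas in this section suppose Assumptions 1–3.

**Lemma 3.1.** *There is a constant $B\ge1$ such that, for every $\theta$:*

1. *Every policy $\pi\in\mathcal N_\theta$ has a unique stationary distribution. It satisfies $w^\top\mathbf M(\pi)w\ge\frac\mu2\|w\|^2$ and $\|P_\pi^{j\lfloor2\tau\rfloor}(s,\cdot)-\chi_\pi\|_{TV}\le2^{-j}$ for all $w,s,j$.*
2. *$\mathcal L$ extends holomorphically to $\mathcal N_\theta$, with $|\mathcal L|\le B$.*

**Lemma 3.2.** *In the i.i.d. model, every policy $\pi\in\mathcal N_\theta$ satisfies $|\mathbb E\hat L(\pi)-\mathcal L(\pi)|\le Ce^{-\beta\mu m/4}$ and $\mathbb E\hat L(\pi)^2\le C$, for a constant $C$.*

**Off-policy evaluation.** On a trajectory, one data set can evaluate many policies coarsely. Play uniformly random actions for $n_1$ consecutive blocks $(o_{j,0},\dots,o_{j,k})$ of $k+1$ transitions. Put
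$$W_j(\theta)=\prod_{t=0}^kA\,\pi_\theta(a_{j,t}|s_{j,t}),\qquad(\tilde{\mathbf M}_\theta,\tilde\xi_\theta)=\frac1{n_1}\sum_{j=1}^{n_1}W_j(\theta)\big(\mathbf M(o_{j,k}),\xi(o_{j,k})\big).$$
Let $\tilde L(\theta)=\Psi(\tilde{\mathbf M}_\theta^{-1}\tilde\xi_\theta)$, with value $0$ if the matrix is singular.

**Lemma 3.3.** *Let $\mathcal C\subset\mathbb R^d$ be finite, let $T\ge2$, and put $\upsilon=A^{k+1}\log(T|\mathcal C|)/n_1$ and $\delta=\kappa\rho^k+\sqrt\upsilon+\upsilon$. There are constants $\delta_0,C>0$ such that, if $\delta\le\delta_0$, then with probability at least $1-1/T$,*
$$\max_{\theta\in\mathcal C}|\tilde L(\theta)-\mathcal L(\pi_\theta)|\le C\delta .$$

## 4 SPSA-based Actor

Let $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$. The next two assumptions are also those of Sangadi et al.

**Assumption 4.** $\|\psi_\theta(s,a)\|\le C_\psi$, and $\psi_\theta(s,a)$ is $L_\psi$-Lipschitz in $\theta$.

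**Assumption 5.** For every $\theta$, the fixed point $\bar w(\pi_\theta)=(\bar v,\bar u)$ satisfies $\phi_v(s_0)^\top\bar v=J(\theta)$ and $\phi_u(s_0)^\top\bar u=U(\theta)$.

Thus $\mathcal L(\pi_\theta)=L(\theta)$. The critic need not be exact at other states, or for policies outside the class.

**Perturbing the policy.** Fix the constant $p=r_0/(10(1+C_\psi+L_\psi))$. Given $\eta\in(0,1]$, parameters with $\|\theta'-\theta\|\le\eta p$, and a unit vector $z$, define entrywise
$$\Pi_{x,y}=\Big(1-\frac x\eta\Big)\pi_\theta\,(1+yp\,\psi_\theta^\top z)+\frac x\eta\,\pi_{\theta'}(1+yp\,\psi_{\theta'}^\top z).\tag{2}$$

**Lemma 4.1.** *Under Assumptions 1–5, $\Pi_{x,y}\in\mathcal N_\theta$ for complex $|x|,|y|\le2$, and $\Pi_{x,y}$ is a policy for $x,y\in[0,1]$. The function $H(x,y)=\mathcal L(\Pi_{x,y})$ satisfies*
$$\partial_yH(0,0)=p\,\nabla L(\theta)^\top z,\qquad\partial_yH(\eta,0)=p\,\nabla L(\theta')^\top z.$$
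*Moreover, $\|\nabla L\|\le B/p$, and $\nabla L$ is Lipschitz with constant $L_o=B/p^2$.*

**Gradient estimate.** Let $x_0,\dots,x_K\in[0,1]$ maximize $\prod_{i<j}|x_i-x_j|$. These are the Gauss–Lobatto nodes. Let $\ell_0,\dots,\ell_K$ be their Lagrange basis polynomials. Draw $\Delta$ uniformly from $\{\pm1\}^d$, set $z=\Delta/\sqrt d$, and compute from fresh samples
$$G(\theta,\theta')=\frac dp\,z\sum_{i,j=0}^Kc_{ij}\hat L(\Pi_{x_i,x_j}),\qquad c_{ij}=\frac{\ell_i(\eta)-(1-\eta)\ell_i(0)}{\eta}\,\ell_j'(0).\tag{3}$$

**Lemma 4.2.** *Suppose Assumptions 1–5 hold in the i.i.d. model, and let $n\ge2$. There are $K,m=O(\log(dn))$ such that, uniformly in $\eta,\theta,\theta'$,*
$$\Big\|\mathbb EG(\theta,\theta')-\frac{\nabla L(\theta')-(1-\eta)\nabla L(\theta)}\eta\Big\|\le\frac1n,\qquad\mathbb E\|G(\theta,\theta')\|^2\le\sigma^2=\tilde O(d^2).$$

**Basic algorithm.** We use these values of $K$ and $m$ below.

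> **Algorithm 1: Policy-space SPSA actor with TD critic**
>
> Input: $\theta_0$, $n$, and a gap bound $\Gamma\le n$. Set $\eta=\max\{1/n,(\Gamma/(dn))^{2/3}\}$ and $\alpha=\eta p$.
>
> 1. Let $g_0$ be the average of $\lceil1/\eta\rceil$ independent copies of $G(\theta_0,\theta_0)$.
> 2. For $t=0,\dots,n-1$, set $\theta_{t+1}=\theta_t-\alpha g_t/\|g_t\|$, with no move if $g_t=0$. Then set $g_{t+1}=(1-\eta)g_t+\eta\,G(\theta_t,\theta_{t+1})$.
> 3. Output $\theta_R$, where $R$ is uniform on the $\lceil n/2\rceil$ indices $t<n$ with the smallest $\|g_t\|$.

On a trajectory, the off-policy critic supplies the starting point.

> **Algorithm 2: Actor-critic on one trajectory of length $T$**
>
> 1. Set $k=\lceil\log T/\log(A/\rho^2)\rceil$. Let $\mathcal C$ be a minimal $(1/T)$-net within the ball $\|\theta\|\le2B\sqrt T$.
> 2. Form $\tilde L$ from $n_1=\lfloor T/(2k+2)\rfloor$ blocks. Let $\theta_0$ minimize $\tilde L(\theta)+\|\theta\|/\sqrt T$ over $\mathcal C$.
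> 3. Run Algorithm 1 from $\theta_0$, with $\Gamma$ as in (6) and the largest $n$ that fits in $T/2$ steps. Before recording each critic sample, follow the policy being evaluated for $\lfloor2\tau\rfloor\lceil2\log_2T\rceil$ steps.

**Main results.** Call $\theta_0$ a *$(\Gamma,\nu)$-warm start* if $L(\theta_0)\le L(\theta)+\Gamma+\nu\|\theta-\theta_0\|$ for all $\theta$. Every point is a $(2B,0)$-warm start.

**Theorem 4.3.** *Suppose Assumptions 1–5 hold in the i.i.d. model. From a $(\Gamma,\nu)$-warm start, with $n\ge\max\{2,\Gamma\}$, Algorithm 1 uses $T=O(n\log^3(dn))$ transitions and satisfies*
$$\mathbb E\|\nabla L(\theta_R)\|^2=\tilde O\Big(\Big(\frac{d^2\Gamma}n\Big)^{2/3}+\frac{d^2}n+\nu^2\Big),\qquad\mathbb EL(\theta_R)\le L(\theta_0)+\tilde O\Big(\Gamma+\frac d{\sqrt n}\Big).$$
*In particular, an arbitrary start gives $\mathbb E\|\nabla L(\theta_R)\|^2=\tilde O((d^2/T)^{2/3})$.*

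**Theorem 4.4.** *Suppose Assumptions 1–5 hold in the trajectory model, and let $\zeta=\log A/\log(1/\rho)$. Algorithm 2 satisfies*
$$\mathbb E\|\nabla L(\theta_R)\|^2=\tilde O\Big(d^2\,T^{-\frac{2(\zeta+3)}{3(\zeta+2)}}\Big).$$
*Moreover, $\mathbb EL(\theta_R)\le L(\theta)+\|\theta\|/\sqrt T+\tilde O(d\,T^{-1/(\zeta+2)})$ for every $\theta\in\mathbb R^d$.*

**Theorem 4.5.** *Fix $A\ge2$, $\rho,\gamma\in(0,1)$, $\lambda\ge0$ and $c$. Let $\iota=\log\frac{1+2\rho}3\big/\log\rho$. For all large $T$, there is a finite family of instances that satisfy Assumptions 1–5 and differ only in their transition kernels and initial distributions. They have*
$$d=O(\log T),\quad\kappa=O(\log^2T),\quad q=C_\psi=L_\psi=1,\quad\mu=\tfrac{1-\gamma}2,\quad|r|,|\phi_v|,|\phi_u|\le1 .$$
*For every algorithm that uses $T$ steps in the trajectory model, the output $\hat\theta$ satisfies, on some instance of the family,*
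$$\mathbb E\|\nabla L(\hat\theta)\|^2\ge T^{-\frac{2(\zeta+3)}{3(\zeta+2-\iota)}}\big/(\log T)^{O(1)} .$$

**Remark 1.** Fix $\zeta>0$, let $A\to\infty$, and take $\rho=A^{-1/\zeta}$. Then $\iota\to0$. Hence no bound $\mathrm{poly}(d,\kappa)\,T^{-e'}$ with $e'>e(\zeta)$ holds for all pairs $(A,\rho)$ with this value of $\zeta$, even if its constants depend arbitrarily on $A$ and $\rho$. For one fixed pair, the two exponents differ through $\iota$, which is at most $\min\{2/3,\log3/\log(1/\rho)\}$.

**Remark 2.** Algorithm 1 evaluates the score function and executes the policies (2), which generally lie outside the parametric class. The actor of Sangadi et al. does neither. Our upper bounds do not need their irreducibility assumption. The instances of Theorem 4.5 use this freedom, since $s_0$ is transient in them.

## 5 Concluding remarks

We improved the rate of mean-variance actor-critic from $T^{-1/8}$ to $T^{-2/3}$ with i.i.d. transitions, and to $T^{-e(\zeta)}$ on a single trajectory, up to logarithms. The exponent $e(\zeta)$ is optimal as a function of $\zeta$. The exact exponent for a fixed pair $(A,\rho)$ remains open. It is also open whether $T^{-2/3}$ can be beaten efficiently, since Algorithm 2 searches over $T^{O(d)}$ parameters.

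# Supplementary Materials

## 6 Outline of the analysis

Reaching gradient norm $\varepsilon$ from a start with gap $\Gamma$ costs about $\Gamma\varepsilon^{-3}$ samples. Finding such a start off-policy costs about $\Gamma^{-(\zeta+2)}$ samples. Balancing the two costs gives Theorem 4.4.

The lower bound builds a chain of about $\Gamma/\varepsilon$ hidden wells. Passing from one well to the next takes roughly $\varepsilon^{-2}$ samples, and locating a well directly takes roughly $\Gamma^{-(\zeta+2)}$ samples.

## 7 Proofs for the claims in Section 3

### 7.1 Proof of Lemma 3.1

Let $\|\cdot\|_\infty$ be the maximal absolute row sum. Put $E=P_\pi-P_\theta$ and $Z=\sum_{t\ge0}(P_\theta^t-\mathbf 1\chi_\theta)$. Then $\|E\|_\infty\le r_0$, $\|Z\|_\infty\le\tau$ and $\tau r_0\le1/10$.

If $\pi$ is a policy, each of its stationary distributions $\chi$ satisfies $\chi(I-P_\theta)=\chi E$. Since $(I-P_\theta)Z=I-\mathbf 1\chi_\theta$, we get $\chi-\chi_\theta=\chi EZ$. This proves uniqueness and gives the formula of Schweitzer (1968):
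$$\chi_\pi=\chi_\theta(I-EZ)^{-1}.$$
The formula defines $\chi_\pi$, and hence $\mathbf M(\pi)$ and $\xi(\pi)$, holomorphically on $\mathcal N_\theta$. It also gives $\|\chi_\pi-\chi_\theta\|_1\le2\tau r_0$. Therefore
$$\|\mathbf M(\pi)-\mathbf M(\pi_\theta)\|\le C_M\big(2\tau r_0(1+r_0)+r_0\big)\le5C_M\tau r_0=\mu/2,$$
and the same bound holds for $\xi$. The quadratic form bound follows. Also $\|\mathbf M(\pi)^{-1}\|\le2/\mu$ and $\|\bar w(\pi)\|\le4C_M/\mu$ on $\mathcal N_\theta$. Since $\Psi$ is a polynomial, part 2 follows.

For mixing, let $t_0=\lfloor2\tau\rfloor\ge3\kappa/(1-\rho)$. Every row of $P_\pi^{t_0}$ is within total variation $\kappa e^{-3\kappa}+t_0r_0/2\le1/4$ of $\chi_\theta$. So $P_\pi^{t_0}$ contracts total variation by a factor $1/2$. ∎

### 7.2 Proof of Lemma 3.2

Let $z_t=w_t-\bar w(\pi)$ and $h_t=\xi(o_t)-\mathbf M(o_t)\bar w(\pi)$. The vector $h_t$ is bounded by a constant $C_h$ and has mean zero. From $z_{t+1}=z_t+\beta(h_t-\mathbf M(o_t)z_t)$ and Lemma 3.1,
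$$\mathbb E\|z_{t+1}\|^2\le(1-\beta\mu+2\beta^2C_M^2)\,\mathbb E\|z_t\|^2+2\beta^2C_h^2=(1-\beta\mu/2)\,\mathbb E\|z_t\|^2+2\beta^2C_h^2 .$$
Thus $\mathbb E\|w_m\|^2$ is bounded by a constant. The two runs are independent, so $\mathbb E\hat L(\pi)^2$ is bounded as well.

Next, $\mathbb Ez_{t+1}=(I-\beta\mathbf M(\pi))\mathbb Ez_t$ and $\|I-\beta\mathbf M(\pi)\|^2\le1-\beta\mu/2$. Hence $\|\mathbb Ez_m\|\le e^{-\beta\mu m/4}\|\bar w(\pi)\|$. Independence in (1) gives $\mathbb E\hat L(\pi)=\Psi(\mathbb Ew_m)$, and $\Psi$ is Lipschitz on bounded sets. ∎

### 7.3 Proof of Lemma 3.3

Given the history before block $j$, the weight $W_j(\theta)$ is the density of that block under $\pi_\theta$ relative to uniform play. By Assumption 1, the conditional mean of $W_j(\theta)\mathbf M(o_{j,k})$ is within $2C_M\kappa\rho^k$ of $\mathbf M(\pi_\theta)$, and likewise for $\xi$. Since $0\le W_j\le A^{k+1}$ and $W_j$ has conditional mean one, its conditional second moment is at most $A^{k+1}$.

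We use Freedman's (1975) inequality. The average of $n_1$ martingale differences bounded by $b$, with conditional variances at most $v$, exceeds $\sqrt{2vx/n_1}+2bx/(3n_1)$ in absolute value with probability at most $2e^{-x}$.

Apply it to each entry and each $\theta\in\mathcal C$, with $b=2C_MA^{k+1}$ and $v=C_M^2A^{k+1}$. With probability at least $1-1/T$, both $\tilde{\mathbf M}_\theta$ and $\tilde\xi_\theta$ have error at most $C'\delta$ on all of $\mathcal C$. Take $\delta_0=\mu/(2C')$. Then $\|\tilde{\mathbf M}_\theta^{-1}\|\le2/\mu$, so $\|\tilde{\mathbf M}_\theta^{-1}\tilde\xi_\theta-\bar w(\pi_\theta)\|=O(\delta)$. Applying $\Psi$ proves the claim. ∎

## 8 Proofs of the upper bounds in Section 4

### 8.1 Proof of Lemma 4.1

The rows of $\Pi_{x,y}$ sum to one because scores have mean zero. Fix $(s,a)$ and let $\omega=\pi_{\theta'}/\pi_\theta$. Assumption 4 gives $|\omega-1|\le2C_\psi\eta p$. We have
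$$\frac{\Pi_{x,y}}{\pi_\theta}-1=yp\,\psi_\theta^\top z+\frac x\eta\Big[(\omega-1)(1+yp\,\psi_{\theta'}^\top z)+yp\,(\psi_{\theta'}-\psi_\theta)^\top z\Big].$$
For $|x|,|y|\le2$, the modulus of this expression is at most $10C_\psi p+4L_\psi p^2<r_0<1$. This proves the first two claims.

The curves $y\mapsto\Pi_{0,y}$ and $y\mapsto\pi_{\theta+ypz}$ have the same value and tangent at $y=0$. The function $\mathcal L$ is differentiable and agrees with $L$ on the policy class, so the chain rule gives the first derivative identity. The second follows in the same way from $\Pi_{\eta,y}$ and $\pi_{\theta'+ypz}$.

By Lemma 3.1 and Cauchy's estimates,
$$H(x,y)=\sum_{i,j\ge0}h_{ij}x^iy^j,\qquad|h_{ij}|\le B\,2^{-i-j}.\tag{4}$$
Hence $|\partial_yH(0,0)|\le B$ and $|\partial_yH(\eta,0)-\partial_yH(0,0)|\le B\eta$, for every unit vector $z$. Taking $\eta=\|\theta'-\theta\|/p$ proves the last two claims when $0<\|\theta'-\theta\|\le p$. Subdividing the segment covers all other pairs. ∎

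### 8.2 Proof of Lemma 4.2

Each $\ell_i(x)$ is a ratio of Vandermonde determinants, so the choice of nodes gives $|\ell_i|\le1$ on $[0,1]$. Markov's inequality for polynomials then gives $|\ell_i'|\le2K^2$ on $[0,1]$. Consequently $\Lambda:=\sum_{i,j}|c_{ij}|=O(K^6)$, uniformly in $\eta$.

Consider the linear functionals
$$Y(H)=\frac{\partial_yH(\eta,0)-(1-\eta)\partial_yH(0,0)}\eta,\qquad\hat Y(H)=\sum_{i,j}c_{ij}H(x_i,x_j).$$
They agree on polynomials of degree at most $K$ in each variable. On every monomial, $|Y|\le1$ and $|\hat Y|\le\Lambda$. By (4),
$$|Y(H)-\hat Y(H)|\le4B(1+\Lambda)2^{-K}.$$

By Lemma 4.1 and $\mathbb E[d\,zz^\top]=I$, the mean of $(d/p)\,Y(H)z$ is the target in the statement. Adding the critic bias from Lemma 3.2, the bias of $G$ is at most
$$\frac dp\Big(4B(1+\Lambda)2^{-K}+C\Lambda e^{-\beta\mu m/4}\Big).$$
This is at most $1/n$ for suitable $K,m=O(\log(dn))$. Finally, Minkowski's inequality and Lemma 3.2 give $\mathbb E\|G\|^2\le C(d\Lambda/p)^2$. ∎

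### 8.3 Proof of Theorem 4.3

The algorithm makes at most $2n$ calls to (3), and each uses $2m(K+1)^2$ transitions. This gives the sample count.

**Step 1: Tracking the gradient.** The error $e_t=g_t-\nabla L(\theta_t)$ satisfies
$$e_{t+1}=(1-\eta)e_t+\eta\Big(G(\theta_t,\theta_{t+1})-\frac{\nabla L(\theta_{t+1})-(1-\eta)\nabla L(\theta_t)}\eta\Big).$$
The point $\theta_{t+1}$ is fixed before this call to $G$. Split $e_0$ and each bracket into its conditional mean and a centered part.

The means contribute at most $1/n$ to $\|e_t\|$. The centered parts contribute second moment at most $\eta\sigma^2$. Indeed, this holds at $t=0$, and $(1-\eta)^2\eta\sigma^2+\eta^2\sigma^2\le\eta\sigma^2$. Hence $\mathbb E\|e_t\|^2=\tilde O(d^2\eta)$ for all $t$.

**Step 2: Descent.** By smoothness,
$$L(\theta_{t+1})\le L(\theta_t)-\alpha\|g_t\|+\alpha\|e_t\|+L_o\alpha^2/2.\tag{5}$$
The warm start gives $L(\theta_0)-L(\theta_n)\le\Gamma+\nu n\alpha$. Summing (5), we obtain on every sample path
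$$\frac1n\sum_{t<n}\|g_t\|\le\frac\Gamma{n\alpha}+\nu+\frac1n\sum_{t<n}\|e_t\|+\frac{L_o\alpha}2 .$$

**Step 3: The output.** The rule for $R$ ensures $\|g_R\|\le\frac2n\sum_{t<n}\|g_t\|$ and $\mathbb E\|e_R\|^2\le\frac2n\sum_{t<n}\mathbb E\|e_t\|^2$. Therefore
$$\mathbb E\|\nabla L(\theta_R)\|^2=\tilde O\Big(\frac{\Gamma^2}{n^2\eta^2}+\nu^2+d^2\eta\Big).$$
Substituting $\eta$ gives the first bound. Next, (5) implies $L(\theta_R)\le L(\theta_0)+\alpha\sum_{t<n}\|e_t\|+nL_o\alpha^2/2$. The expected excess is $\tilde O(nd\eta^{3/2})=\tilde O(\Gamma+d/\sqrt n)$.

For an arbitrary start, take $\Gamma=2B$ and $\nu=0$. If $n\ge d^2$, the first term of the bound dominates. Otherwise, the claim follows from $\|\nabla L\|\le B/p$. ∎

### 8.4 Proof of Theorem 4.4

The algorithm has $n,n_1\ge T/\tilde O(1)$. We may assume $n\ge4B$ and $n_1\ge1$. Otherwise $T=\tilde O(1)$, and any output satisfies the claims.

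**Step 1: The starting point.** The choice of $k$ gives $\rho^k\le T^{-1/(\zeta+2)}$ and $A^{k+1}\le A^2T^{\zeta/(\zeta+2)}$. Also $\log|\mathcal C|=O(d\log T)$. So the quantity $\delta$ in Lemma 3.3 is $\tilde O(d\,T^{-1/(\zeta+2)})$. For a sufficiently large constant $C_1\ge4B/\delta_0$, set
$$\Gamma=\min\{4B,\ C_1(\delta+1/T)\}=\tilde O\big(d\,T^{-1/(\zeta+2)}\big).\tag{6}$$
Let $\nu=T^{-1/2}$. We claim that, with probability at least $1-1/T$,
$$L(\theta_0)+\nu\|\theta_0\|\le L(\theta)+\nu\|\theta\|+\Gamma\quad\text{for all }\theta\in\mathbb R^d.\tag{7}$$
If $\Gamma=4B$, this follows from $|L|\le B$ and $\nu\|\theta_0\|\le2B$. Otherwise $\delta\le\delta_0$, and Lemma 3.3 applies. For $\|\theta\|\le2B/\nu$, compare $\theta_0$ with the net point closest to $\theta$, and use $\|\nabla L\|\le B/p$. For larger $\|\theta\|$, we have $L(\theta)+\nu\|\theta\|\ge B\ge L(0)$, so the case $\theta=0$ suffices.

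By the triangle inequality, (7) makes $\theta_0$ a $(\Gamma,\nu)$-warm start.

**Step 2: The local phase.** By Lemma 3.1, the conditional law of each recorded transition is within total variation $T^{-2}$ of its law in the i.i.d. model. Given $\theta_0$, the output laws in the two models are therefore within $1/T$. Since $L$ and $\nabla L$ are bounded, this discrepancy and the failure of (7) each cost $O(1/T)$.

Theorem 4.3 now gives
$$\mathbb E\|\nabla L(\theta_R)\|^2=\tilde O\Big(d^2\,T^{-\frac23\left(1+\frac1{\zeta+2}\right)}+\frac{d^2}T\Big).$$
The first term dominates. The bound on $\mathbb EL(\theta_R)$ follows from (7) and the second bound of Theorem 4.3. ∎

## 9 Proof of Theorem 4.5

Auxiliary notation is local to this section, and limits are taken as $T\to\infty$. The *size* of a function is the maximum of its supremum norm, that of its gradient, and the Lipschitz constant of its gradient.

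Put $\rho_1=(1+2\rho)/3=\rho^\iota$ and $\varrho=\rho/\rho_1<1$. For a positive integer $k$, define
$$N=\lfloor A^{k/3}\rfloor,\qquad Q=\lceil\varrho^{-2k}\rceil,\qquad T'=A^kQ/(6k).$$
Let $k$ be the least integer with $4T\rho_1^{k-1}\le T'$. Then
$$k=\Theta(\log T),\qquad T=\tilde\Theta\big(\rho^{-k(\zeta+2-\iota)}\big).\tag{8}$$
Set $h=\lceil2\log_2(NT)\rceil$ and $d=2(2h+1)$. The *secret* consists of independent uniform vectors $u_2,\dots,u_N\in\{\pm1\}^h$. We fix $u_1=\mathbf 1$ and $u_0=u_{N+1}=0$.

### Step 1: A chain of hidden wells

Let $S(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $S(t)+S(1-t)=1$ and $6S(1-S)\le S'\le3/2$.

Let $\mathsf p(t)=16\,S((t+4)/8)$. Let $\mathsf q$ be even, with $\mathsf q(0)=0$ and $\mathsf q'(t)=S(t-2)$ for $t\ge0$. Since $\mathsf p'\ge1$ on $[-3,3]$,
$$\mathsf q'(t)-\mathsf p'(t)\le-1\quad\text{for all }t\le2.\tag{9}$$
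For $w\in[0,1]$, put
$$\mathsf m(w)=\Big(\tfrac1A+\big(1-\tfrac1k\big)\big(1-\tfrac1A\big)w\Big)^k,\qquad\bar{\mathsf m}=\mathsf m(1)-\mathsf m(0),\qquad\varphi(w)=\frac{\mathsf m(w)-\mathsf m(0)}{\bar{\mathsf m}}.$$
The function $\varphi$ increases from $0$ to $1$, and $\bar{\mathsf m}\in[1/8,1]$ for large $k$.

The variables are a counter $z\in\mathbb R$ and two registers $x^0,x^1\in\mathbb R^h$. Write $x^n=x^{n\bmod2}$ and $y^n_l=u_{n,l}\,x^n_l$. For $1\le n\le N$, define
$$W_n=\prod_lS(y_l^n-1),\qquad I_n=\varphi\Big(S(6-6|z-n|)\prod_lS(y^n_l)\Big),\qquad P_n=\sum_l\mathsf p(y^n_l),\qquad\tau_n=S(2-3|z-n|).$$
Set $W_0=I_0=1$, $P_0=0$ and $\tau_0=S(2-3z)$. With $\omega_n=S(2-6|z-n-\tfrac12|)$, let
$$F=600h(z+1)\Big(1-2\sum_{n=0}^N\tau_nW_n\Big)-\sum_{n=0}^{N-1}\omega_n\big(I_nP_{n+1}+I_{n+1}P_n\big)+\sum_l\big(\mathsf q(x_l^0)+\mathsf q(x_l^1)\big).$$

**Lemma 9.1.** *If $\|\nabla F\|_\infty<1$, then $W_N>0$, and hence $\operatorname{sign}(x^N)=u_N$. Moreover, if a coordinate $t$ of $(z,x^0,x^1)$ has $|t|\ge R:=N+4$, then $\operatorname{sign}(t)\,\partial_tF\ge1$.*

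*Proof.* The functions $\omega_n$ have disjoint supports, and $I_n,I_{n+1}$ do not vary with $z$ on the support of $\omega_n$. So the middle sum has $z$-derivative at most $9\cdot32h=288h$ in absolute value. Suppose that $\|\nabla F\|_\infty<1$ and $W_N=0$. Each of the following cases gives a contradiction.

(a) If $z\le1/3$, then $\partial_zF\le-312h$. If $z\ge N-1/3$, then $\partial_zF\ge312h$.

(b) Suppose $|z-n|\le1/3$ with $1\le n<N$. Then $|\partial_zF-600h(1-2W_n)|\le288h$, which forces $W_n\in(1/4,3/4)$. Thus
$$\sum_l\frac{\partial W_n}{\partial y_l^n}\ge6W_n\sum_l\big(1-S(y^n_l-1)\big)\ge6W_n(1-W_n)\ge1 .$$
Some $l$ therefore has $\partial W_n/\partial y^n_l\ge1/h$. For this $l$ we have $y_l^n\in(1,2)$, so $\mathsf q'(y^n_l)=0$. The middle sum is nondecreasing in $y^n_l$ at this $z$. Hence $\partial F/\partial y^n_l\le-1$.

(c) Suppose $z\in[n+1/3,n+2/3]$ with $0\le n<N$. Here $\omega_n=1$ and $\tau_n+\tau_{n+1}=1$. If $W_n>0$, then $I_n=1$, and monotonicity gives $\partial F/\partial y_l^{n+1}\le(\mathsf q'-\mathsf p')(y_l^{n+1})$. By (9), every $y_l^{n+1}$ exceeds $2$, so $W_{n+1}=1$. Symmetrically, $W_{n+1}>0$ forces $W_n=1$, which is automatic for $n=0$. Thus $W_n=W_{n+1}\in\{0,1\}$, and $\partial_zF=\pm600h$.

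For the second claim, the counter is handled as in (a), since all $\tau_n$ vanish for $z\ge N+1$. A register coordinate with $|t|\ge4$ has derivative $\mathsf q'(t)=\operatorname{sign}(t)$. ∎

### Step 2: A bounded function on $\mathbb R^d$

Let $b$ be even, with $b(t)=-2+4S((t-R)/6)$ on $[0,R+3]$ and $b(t+2R+6)=-b(t)$. It has size $O(1)$, and $b'\ge1/2$ on $[R+1,R+3]$.

Write $\theta_i=(2R+6)j_i+t_i$, with $j_i\in\mathbb Z$ and $|t_i|\le R+3$. In each cell $j$, fix a set $\mathcal I$ of $d/2$ indices on which $(-1)^{j_i}$ has a common value $\sigma$. Identify $t_{\mathcal I}$ with $(z,x^0,x^1)$. Define
$$\Theta=\prod_iS(R+2-|t_i|),\qquad\mathcal F(\theta)=D\sum_ib(\theta_i)+\sigma\,\Theta\,F(t_{\mathcal I}).$$
Here $D=\tilde O(N)$ is chosen to exceed $2+2\sup\|\nabla(\Theta F)\|_\infty$ for every secret. The second term vanishes near the cell boundaries, so the pieces fit together.

Suppose $\|\nabla\mathcal F(\theta)\|_\infty<1$. The choice of $D$ forces all $|t_i|<R+1$, so $\Theta=1$ nearby. For $i\in\mathcal I$, we have $\sigma\partial_i\mathcal F=Db'(t_i)+\partial_iF$ and $t_ib'(t_i)\ge0$. The second claim of Lemma 9.1 gives $|t_i|<R$, so $b'(t_i)=0$. Its first claim then yields
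$$\|\nabla\mathcal F(\theta)\|_\infty<1\quad\Longrightarrow\quad\mathrm{dec}(\theta):=\operatorname{sign}(x^N)=u_N .\tag{10}$$
The map $\mathrm{dec}$ does not depend on the secret.

We now isolate how $\mathcal F$ depends on the secret. An *address* is a pair $(n,u)\in\{1,\dots,N\}\times\{\pm1\}^h$, and the addresses $(n,u_n)$ are called *true*. Put
$$w_{n,u}(\theta)=\prod_iS(R+3-|t_i|)\cdot S(6-6|z-n|)\prod_lS(u_lx_l^n).$$
These functions have size $\tilde O(1)$. At any $\theta$, at most one of them is nonzero for each parity of $n$. Wherever $\Theta\ne0$, we have $I_n=\varphi(w_{n,u_n})$.

For $n\ge1$, we have the identities
$$\tau_nW_n=I_n\tau_n\prod_lS(|x^n_l|-1),\qquad\mathsf p(y^n_l)=8+u_{n,l}\big(\mathsf p(x^n_l)-8\big).$$
So the coefficient of $I_n$ in $F$ is affine in $(u_{n-1},u_{n+1})$. Its constant part has size $\tilde O(N)$ on a cell, and its linear coefficients have size $O(1)$.

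All these coefficient functions are supported in $|z-n|\le5/6$. They can therefore be summed over the indices of equal parity without changing their product with $I_n$. Multiplying by $\sigma\Theta$, and scaling the linear coefficients by $N$, gives
$$\mathcal F=f_{0,*}+f_{1,*}+\sum_{n=1}^N\varphi(w_{n,u_n})\sum_{l=0}^{2h}e_{n,l}\,f_{n\bmod2,\,l},\qquad e_n=\Big(1,\frac{u_{n-1}}N,\frac{u_{n+1}}N\Big).\tag{11}$$
Here $f_{0,*}=f_{1,*}$ is half of the remaining terms. All the functions $f_{i,l}$ are independent of the secret and have size at most some $f_{\max}=\tilde\Theta(N)$.

### Step 3: The MDP

The *visible part* of a state in the main chain has four components:

- a channel in $\{0,1,2\}$, kept with probability $\rho$ and otherwise redrawn uniformly, so that it repeats with probability $\rho_1$;
- a table $\mathsf c$, which is a fresh uniformly random map from addresses to $\mathcal A$;
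- a fresh uniform index $(i,l)\in\{0,1\}\times\{*,0,\dots,2h\}$;
- a sign, which is the reward.

Let $\epsilon:\mathcal A\to\{-1,0,1\}$ take each nonzero value exactly once. Define
$$\pi_\theta(a|s)=\begin{cases}\frac1A+(1-\frac1k)\sum_{n\equiv i\,(\mathrm{mod}\,2)}\sum_uw_{n,u}(\theta)\big(\mathbb 1\{\mathsf c(n,u)=a\}-\frac1A\big)&\text{on channel }i\in\{0,1\},\\[3pt]\frac1A\big(1+\epsilon(a)f_{i,l}(\theta)/(2f_{\max})\big)&\text{on channel 2, with index }(i,l).\end{cases}$$
These probabilities are at least $1/(kA)$ and have size $\tilde O(1)$.

A *window of parity $i\in\{0,1\}$* is a run of $k+1$ steps with channels $i,\dots,i,2$. Distinct windows are disjoint. The window *hits* the address $(n,u)$ if $n$ has parity $i$ and each of its first $k$ actions equals the current table entry at $(n,u)$.

Let $(i',l)$ and $a$ be the index and action at the last step of the window. Its raw payoff $g^\circ$ is zero if $i'\ne i$. Otherwise,
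$$g^\circ=\frac{\epsilon(a)}{2k}\,\bar{\mathsf m}\quad\text{if }l=*,\qquad g^\circ=\frac{\epsilon(a)}{2k}\sum_{n:\,(n,u_n)\text{ is hit}}e_{n,l}\quad\text{if }l\ne* .$$
Let $g$ be $g^\circ$ clipped to $[-1/2,1/2]$.

The *hidden part* of the state is a list of particles, with at most one of each age. At each step a particle is born and starts recording channels, tables, indices and actions. It dies if its channels cease to be a prefix of a window. It also dies with probability $1-\varrho$ at each transition, independently.

A particle that survives $k+1$ transitions has recorded a window. It is then removed, and the next reward has mean $g$. All other rewards are fair signs.

The learner starts from the *entrance distribution*, which has no particles and a uniformly drawn visible part. The survival coins of a particle affect only one reward. Hence, given the visible history and the actions,
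$$\text{the next reward has mean }\varrho^{k+1}g\text{ after a window, and mean }0\text{ otherwise.}\tag{12}$$

To make the MDP fully observed, pair the hidden part with a fresh uniform element of $\{1,\dots,T^3\}$. Encode this pair as a label, through a bijection that is drawn uniformly once and is part of the unknown instance.

With probability $1-O(1/T)$, the fresh elements along the trajectory are distinct. On that event, the labels are a uniform sample without replacement, which the learner could have generated itself. Up to this error, we may assume that it observes only the visible parts.

**The stationary mean reward.** Under $\pi_\theta$, a window of the correct parity hits $(n,u)$ with probability $\mathsf m(w_{n,u})$. Given the index $(i,l)$ at its last step, $\epsilon(a)$ has mean $f_{i,l}/(Af_{\max})$, independently of the hits. By (11),
$$\sum_{i=0}^1\mathbb E_\theta[g^\circ\mid\text{parity }i]=\frac{\bar{\mathsf m}}{2k(4h+4)Af_{\max}}\Big(\mathcal F+\frac{A^{-k}}{\bar{\mathsf m}}\sum_{n,l}e_{n,l}f_{n\bmod2,\,l}\Big).$$
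The second term in parentheses has gradient $\tilde O(N^2A^{-k})=o(1)$.

Clipping can occur only if more than $k$ true addresses share the same $k$ table entries. This event does not depend on the actions, and its probability is at most
$$N^{k+1}A^{-k^2}\le N^{1-2k}.\tag{13}$$
So clipping changes the gradient of the mean payoff by $\tilde O(N^{2-2k})$.

In stationarity, a window of a given parity ends at a given time with probability $\rho_1^{k-1}(1-\rho)/9$. Combining this with (12), the stationary mean reward $\bar r(\theta)$ satisfies, uniformly in $\theta$ and the secret,
$$\bar r=o(1),\qquad\nabla\bar r=\varepsilon_0\big(\nabla\mathcal F+o(1)\big),\qquad\varepsilon_0=\tilde\Theta(\rho^k/N).\tag{14}$$

### Step 4: Checking the assumptions

**Mixing.** Couple two copies of the main chain using common channel redraws. The first redraw occurs at time $j$ with probability at most $\rho^{j-1}$. From then on, use common tables, indices, actions, reward and label randomness, and common coins for new particles.

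At a time $t\ge j$, the copies can differ only through a particle born before $j$. There are at most $2(k+1)$ such particles. Each matters at time $t$ with probability at most $\varrho^{t-j}\rho_1^{t-j-1}\le3\rho^{t-j}$, and none matters if $t-j>k$. So the copies differ with probability at most
$$\rho^t+6(k+1)^2\rho^{t-1}.$$
Assumption 1 holds with $\kappa=O(k^2)$. The states added below enter the main chain within two steps, which multiplies $\kappa$ by at most $\rho^{-2}$.

**The critic.** Let both features equal $1$ everywhere, except that $\phi_u(s_0)=\frac34\gamma^2(1-\gamma^2)+\gamma^4$ at a new transient state $s_0$. Then
$$\mathbf M(\pi_\theta)=\begin{pmatrix}1-\gamma&0\\-2\gamma\bar r&1-\gamma^2\end{pmatrix},\qquad\bar v=\frac{\bar r}{1-\gamma},\qquad\bar u=\frac{1+2\gamma\bar r\bar v}{1-\gamma^2}.$$
Since $\bar r=o(1)$, Assumptions 2 and 3 hold with $\mu=(1-\gamma)/2$.

**Exactness at $s_0$.** Add two transient states for each possible secret. The state $s_0$ pays zero and moves uniformly to one of the two states of the actual secret.

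At the first of these states, a designated action pays $1$ and the others pay $-1$. At the second, it pays $1$ and the others pay $0$. The policy selects this action with probabilities $p_1(\theta)$ and $p_2(\theta)$ respectively, and treats the other actions equally. Both states lead to the entrance distribution. The learner never visits any of these states.

Let $X$ be the reward at this step, so that $\mathbb EX=(2p_1-1+p_2)/2$ and $\mathbb EX^2=(1+p_2)/2$. Let $V_*$ and $U_*$ be the moments of the return from the entrance distribution. By (12), $V_*=o(1)$ and $U_*=(1-\gamma^2)^{-1}+o(1)$. Moreover,
$$J=\gamma\,\mathbb EX+\gamma^2V_*,\qquad U=\gamma^2\,\mathbb EX^2+2\gamma^3V_*\,\mathbb EX+\gamma^4U_* .$$
The equation $J=\bar v$ determines $\mathbb EX=o(1)$. The equation $U=\phi_u(s_0)\bar u$ then determines $\mathbb EX^2=3/4+o(1)$. Both hold for some $p_1=1/4+o(1)$ and $p_2=1/2+o(1)$, which are polynomials in $\bar r,V_*,U_*$. This gives Assumption 5.

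We make this choice for each secret at its own pair of states. The policy class is thus the same in all instances.

**Scores.** The expectation of a bounded function of $t$ steps of the main chain has size $\tilde O(t^2)$, by differentiating the product of action probabilities. Hence $\bar r,V_*,U_*$, and so $p_1,p_2$, have size $\tilde O(1)$. All scores are therefore bounded and Lipschitz with constants $\tilde O(1)$.

Dividing $\theta$ by a polylogarithmic factor gives $C_\psi=L_\psi=1$. This reduces gradients only by that factor, so we keep the unscaled parameter below.

Finally, $L$ is a quadratic function of $\bar r$ with derivative $-(1-\gamma)^{-1}+o(1)$. By (10) and (14),
$$\mathrm{dec}(\theta)\ne u_N\quad\Longrightarrow\quad\|\nabla L(\theta)\|\ge\varepsilon_0/4.\tag{15}$$

### Step 5: The wells must be found in order

Fix an algorithm and condition on its internal randomness. Channels, tables and indices evolve independently of the actions and the secret. Given these variables and an action sequence, call an address *heavy* if it is hit by at least $Q$ windows.

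Let $\mathcal G$ be the event that there are at most $T'$ windows and that every action sequence has fewer than $T$ heavy addresses. The expected number of windows is at most $T\rho_1^{k-1}\le T'/4$, so the first condition has probability at least $3/4$.

Given such a channel sequence and a fixed action sequence, distinct addresses have independent hit counts. Each count is binomial, with at most $T'$ trials and success probability $A^{-k}$. An address is therefore heavy with probability at most $(eT'A^{-k}/Q)^Q\le2^{-Q}$. The second condition fails with probability at most $A^T(N2^h2^{-Q})^T=o(1)$, because $Q$ is exponential in $k$ and $h=O(k)$. Hence
$$\mathbb P(\mathcal G)\ge3/4-o(1).$$

Let $H_n(t)$ count the hits on $(n,u_n)$ up to time $t$, with $H_{N+1}=0$. For $2\le n\le N$, let $t_n$ be the first time at which
$$H_n=Q,\quad\text{or}\quad H_{n-1}=N^2Q,\quad\text{or}\quad H_{n+1}=N^2Q,\quad\text{or}\quad t=T.$$
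Let $\mathcal B_n$ be the event $H_n(t_n)=Q$. For $n=N$, also include the event that $t_N=T$ and $\mathrm{dec}(\hat\theta)=u_N$.

**Lemma 9.2.** *$\mathbb P(\mathcal B_n\cap\mathcal G)\le\sqrt{2T\,2^{-h}}$ for $2\le n\le N$.*

*Proof.* Condition on channels, tables and indices that satisfy $\mathcal G$. Define a comparison law $\mathbb P_n$ through (12), after deleting from $g^\circ$ the $n$th summand and the entries of $e_{n\pm1}$ that contain $u_n$.

Under $\mathbb P_n$, the actions and the output are independent of $u_n$. On $\mathcal B_n$, either $(n,u_n)$ is heavy or $u_n=\mathrm{dec}(\hat\theta)$. Thus $\mathbb P_n(\mathcal B_n)\le T2^{-h}$.

Now fix the secret, and let $\delta_t$ be the difference between the conditional reward means under the two laws. Clipping is 1-Lipschitz, so
$$|\delta_t|\le\frac{\varrho^k}{2k}\Big(\mathbb 1_n+\frac{\mathbb 1_{n-1}+\mathbb 1_{n+1}}N\Big),$$
where $\mathbb 1_j$ indicates a hit on $(j,u_j)$ at time $t$. By the definition of $t_n$,
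$$\sum_{t\le t_n}\delta_t^2\le\frac{9\varrho^{2k}Q}{4k^2}\le\frac5{k^2}.$$

The reward means lie in $[-1/2,1/2]$. So each factor of the likelihood ratio has conditional second moment at most $1+\frac43\delta_t^2$ under $\mathbb P_n$. The squared likelihood ratio, multiplied by $\exp(-\frac43\sum\delta_t^2)$, is then a supermartingale.

At time $t_n$, the likelihood ratio therefore has second moment at most $\exp(20/(3k^2))\le2$. Given the secret, $\mathcal B_n$ is determined at time $t_n$. Averaging over the secret and applying the Cauchy–Schwarz inequality proves the lemma. ∎

### Step 6: Conclusion

Since $2^h\ge N^2T^2$, Lemma 9.2 gives $\sum_n\mathbb P(\mathcal B_n\cap\mathcal G)=o(1)$. By (13), the probability that some window hits more than $k$ true addresses is at most $TN^{1-2k}=o(1)$.

So, with probability at least $3/4-o(1)$, no $\mathcal B_n$ occurs and
$$\sum_nH_n(T)\le kT'=A^kQ/6.\tag{16}$$

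Suppose that $\mathrm{dec}(\hat\theta)=u_N$ on this event. Since $\mathcal B_N$ fails, we have $t_N<T$, $H_N(t_N)<Q$ and $H_{N-1}(t_N)=N^2Q$.

We proceed downward in $n$. Let $2\le n<N$, and assume that $t_{n+1}<T$, $H_{n+1}(t_{n+1})<Q$ and $H_n(t_{n+1})=N^2Q$. Then $t_n\le t_{n+1}$, so $H_{n+1}(t_n)<Q$. Since $\mathcal B_n$ fails, also $H_n(t_n)<Q$. The only remaining stopping condition is $H_{n-1}(t_n)=N^2Q$.

It follows that $\sum_nH_n(T)\ge(N-1)N^2Q$, which contradicts (16) for large $T$.

Hence $\mathrm{dec}(\hat\theta)\ne u_N$ with probability at least $1/2$, including the error due to labels. By (15), some secret and some labeling satisfy $\mathbb E\|\nabla L(\hat\theta)\|^2\ge\varepsilon_0^2/32$. Finally, (8) and (14) give
$$\varepsilon_0^2=\tilde\Theta\big(\rho^{2k(1+\zeta/3)}\big)=\tilde\Theta\Big(T^{-\frac{2(\zeta+3)}{3(\zeta+2-\iota)}}\Big).$$
∎
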